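# Loss of weak convergence in the nonautonomous Arrow–Hurwicz differential system: an exact criterion and optimal rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how much of the weak asymptotic behavior of the Arrow–Hurwicz differential system in Hilbert spaces survives a perturbation whose gap function is integrable in time. Let the limiting saddle function have a saddle point and be of class $\mathcal C^2$ up to separable $\mathcal C^1$ terms. We prove that all solutions of all such perturbations converge weakly if and only if the limiting system has no nonconstant entire solution at a constant distance from a saddle point. Weak convergence of all solutions of the limiting system is not enough. For bilinear limits, we compute the loss. If the mean square of a coordinate has the exact worst-case order $t^{-\alpha}$, $0<\alpha\le1$, in the limiting system, then it is $o(t^{-2\alpha/(2+\alpha)})$ in the perturbed systems, and no better rate holds for all of them. An example shows that even a decreasing quadratic regularization can destroy weak convergence.**

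## I. Introduction

Let $X,Y$ be real Hilbert spaces and let $L_t:X\times Y\to\mathbb R$, $t\in[0,+\infty]$, be convex-concave and of class $\mathcal C^1$. We compare the $\mathcal C^1$ solutions $z=(x,\lambda)$ of

$$\begin{cases}\dot x+\nabla_xL_t(x,\lambda)=0\\ \dot\lambda-\nabla_\lambda L_t(x,\lambda)=0\end{cases}\tag{NAH}$$

with those of the autonomous Arrow–Hurwicz system [1] associated with $L_\infty$, which we denote by (AH). Throughout, the set $S\times M$ of saddle points of $L_\infty$ is non-empty.

Niederländer [2], building on Attouch et al. [3], introduced the gap function

$$\mathrm{GAP}_t(\xi,\eta)=\sup_{\mu\in Y}(L_t-L_\infty)(\xi,\mu)-\inf_{\nu\in X}(L_t-L_\infty)(\nu,\eta)\ge0$$

and the condition

$$\forall\zeta\in X\times Y,\quad\int_0^\infty\mathrm{GAP}_t(\zeta)\,\mathrm dt<+\infty.\tag{Γ}$$

He obtained weak ergodic convergence under (Γ), and weak convergence under an additional strict convexity-concavity condition. He concluded that (AH) essentially determines the asymptotic behavior of (NAH). This raises two questions. How far can strictness be weakened? And does (NAH) inherit weak convergence, and its rate, from (AH)?

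For the first question, we assume that

$$L_\infty(x,\lambda)=f_1(x)+\Psi(x,\lambda)-f_2(\lambda),\quad f_1,f_2\in\mathcal C^1,\ \Psi\in\mathcal C^2.\tag{R}$$

Call a solution of (AH) *conservative* if it is defined on $\mathbb R$ and stays at a constant distance from some saddle point. Theorem III.1 states that (Γ) guarantees weak convergence if and only if every conservative solution is constant. In infinite dimensions, a nonconstant conservative solution may well converge weakly. We show that an arbitrarily small quadratic regularization can bring such a solution back to a multiple of its initial state, again and again. The second question therefore has a negative answer.

Our main result quantifies this effect for $L_\infty(x,\lambda)=\langle Ax,\lambda\rangle$. Fix a unit vector $v\in X\times Y$ and set

$$\mathcal M_z(t)=\frac1t\int_0^t\langle z(\tau),v\rangle^2\,\mathrm d\tau .$$

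Let $0<\alpha\le1$ and suppose that $\mathcal M_z(t)$ is $\mathcal O(t^{-\alpha})$ for all solutions of (AH), but is not $o(t^{-\alpha})$ for all of them. Theorems IV.1 and IV.2 show that the optimal estimate for (NAH) under (Γ) is

$$\mathcal M_z(t)=o\big(t^{-2\alpha/(2+\alpha)}\big).$$

For $\alpha=1$, the integral $\int_0^t\langle z,v\rangle^2$ is thus bounded along (AH), whereas along (NAH) it is $o(t^{1/3})$ and no better. Section V realizes every $\alpha$. It also shows that weak convergence can be lost in an operator version of [2, Example 1], where the regularization decreases in time.

Let us relate these results to earlier work. Weak convergence is known to pass from the orbits of an evolution system to its almost-orbits; see Álvarez and Peypouquet [4]. Accordingly, a scalar Tikhonov term with an integrable coefficient preserves it; cf. Cominetti et al. [5] and Battahi et al. [6]. Our examples show that (Γ) lies outside this theory.

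In finite dimensions, Holding and Lestas [7] proved that the conservative solutions of a $\mathcal C^2$ autonomous system solve a linear equation and that they decide convergence. For linear contractions, weak stability in the absence of a unitary part goes back to Foguel [8]. The sufficiency half of Theorem III.1 is a nonlinear, nonautonomous counterpart of these facts. Hante et al. [9] showed that an intermittent damping may fail to stabilize a periodic wave. In our examples, by contrast, the undamped system is weakly stable and the damping makes it unstable in that sense. The autonomous rates $t^{-\alpha}$ are those of Strichartz [10] and Last [11]. To our knowledge, the necessity half of Theorem III.1 and the exponent $2\alpha/(2+\alpha)$ are new.

## II. Preliminary results

We write $H=X\times Y$, $\zeta=(\xi,\eta)$, $T_t=(\nabla_xL_t,-\nabla_\lambda L_t)$ and

$$\Phi(z,\zeta)=L_\infty(x,\eta)-L_\infty(\xi,\lambda).$$

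The first estimate is taken from [2].

**Proposition II.1.** *Let $z$ solve* (NAH)*. Then, for all $\zeta\in H$ and $t\ge0$,*

$$\langle\dot z(t),z(t)-\zeta\rangle+\Phi(z(t),\zeta)\le\mathrm{GAP}_t(\zeta).\tag{1}$$

*If* (Γ) *holds and $\zeta\in S\times M$, then $\|z(t)-\zeta\|$ converges and $\Phi(z(\cdot),\zeta)$ is integrable.*

*Proof.* Convexity-concavity gives

$$\langle T_tz,z-\zeta\rangle\ge L_t(x,\eta)-L_t(\xi,\lambda)\ge\Phi(z,\zeta)-\mathrm{GAP}_t(\zeta),$$

which is (1). If $\zeta\in S\times M$, then $\Phi(\cdot,\zeta)\ge0$, and the other claims follow by integration. □

For a bounded linear operator $A:X\to Y$, put

$$J(x,\lambda)=(A^*\lambda,-Ax),\qquad U(t)=\mathrm e^{-tJ},\qquad\Theta(x,\lambda)=(x,-\lambda).$$

The operators $U(t)$ are orthogonal, and $\Theta U(t)=U(-t)\Theta$.

Under (R), we may translate any given saddle point to the origin and assume that $L_\infty(0,0)=0$. We then take $A=D_x\nabla_\lambda\Psi(0,0)$, so that $A^*=D_\lambda\nabla_x\Psi(0,0)$. The function $G=\Phi(\cdot,0)$ is convex and nonnegative, and its zero set $Z$ is closed and convex. The next result extends the linearity found in [7, Theorem 12] to our setting.

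**Proposition II.2.** *Under* (R) *and the above normalization, $T_\infty=J$ on $Z$. The entire solutions of* (AH) *of constant norm are precisely the orbits of $U$ contained in $Z$.*

*Proof.* We have $Z=Z_X\times Z_Y$, where $Z_X=\{L_\infty(\cdot,0)=0\}$ and $Z_Y=\{L_\infty(0,\cdot)=0\}$. On $Z_X$, the function

$$x\longmapsto\langle\nabla_\lambda L_\infty(x,0),\eta\rangle=\lim_{r\downarrow0}L_\infty(x,r\eta)/r$$

is convex. The same is true with $-\eta$ in place of $\eta$, so the function is affine. It vanishes at $0$, and differentiating along $[0,x]$ yields $\nabla_\lambda L_\infty(x,0)=Ax$. Symmetrically, $\nabla_xL_\infty(0,\lambda)=A^*\lambda$ on $Z_Y$.

For $(x,\lambda)\in Z$ and all $\xi,\eta$, it follows that

$$L_\infty(x,\eta)\le\langle Ax,\eta\rangle,\qquad L_\infty(\xi,\lambda)\ge\langle A\xi,\lambda\rangle.$$

Both inequalities are therefore equalities at $(\xi,\eta)=(x,\lambda)$, whence $T_\infty(x,\lambda)=J(x,\lambda)$.

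Finally, a solution $w$ of constant norm satisfies $0=\langle T_\infty w,w\rangle\ge G(w)$. So it lies in $Z$ and is an orbit of $U$. The converse is clear. □

We next describe our perturbations. Given $(\bar x,\bar\lambda)=\bar z\in S\times M$, consider

$$L_t(x,\lambda)=L_\infty(x,\lambda)+\tfrac12\langle P_t(x-\bar x),x-\bar x\rangle-\tfrac12\langle Q_t(\lambda-\bar\lambda),\lambda-\bar\lambda\rangle,\tag{2}$$

where $P_t,Q_t$ are bounded, self-adjoint, positive semidefinite and norm continuous in $t$. With $B_t=\operatorname{diag}(P_t,Q_t)$, we have

$$T_tz=T_\infty z+B_t(z-\bar z),\qquad\mathrm{GAP}_t(\zeta)=\tfrac12\langle B_t(\zeta-\bar z),\zeta-\bar z\rangle.$$

We call (2) an *$\varepsilon$-regularization* if $P_t$ and $Q_t$ have rank at most one, $\|B_t\|\to0$, and

$$\int_0^\infty\langle B_t\zeta,\zeta\rangle\,\mathrm dt\le\varepsilon\|\zeta\|^2\quad\text{for all }\zeta\in H.$$

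Every $\varepsilon$-regularization verifies (Γ).

For a unit vector $v$ and $K\ge1$, let

$$\Lambda_v(K)=\sup_{\|\zeta\|\le1}\int_0^K\langle U(t)v,\zeta\rangle^2\,\mathrm dt,\qquad\delta_v(K)=15\sqrt{\Lambda_v(K)/K}.$$

By orthogonality, $[0,K]$ may be replaced by any interval of length $K$.

The following construction underlies both of our general lower bounds. It transfers the state from an orbit of $U$ to a delayed copy of that orbit, at the cost $\delta_v(K)$. One ingredient is an averaged form of the equipartition of energy between $x$ and $\lambda$; cf. Goldstein [12].

**Proposition II.3 (Refocusing).** *Let $\|v\|=1$, $K\ge1$ and $\delta=\delta_v(K)\le1$. There exist $\ell\in[2K,3K]$, norm continuous positive semidefinite operators $B_t=\operatorname{diag}(P_t,Q_t)$ with blocks of rank at most one, vanishing for $t$ outside a compact subset of $]K,2K[$, and a solution of $\dot y+Jy+B_ty=0$ on $[0,\ell]$ such that*

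*(a) $y(t)=U(t)v$ on $[0,K]$, and $y(\ell)=\mathrm e^{-\pi\delta/2}v$;*

*(b) $y(t)=c_1(t)U(t)v+c_2(t)U(t-\ell)v$ with $c_1,c_2\ge0$ and $c_1+c_2\le2$;*

*(c) $\int_0^\ell\langle B_t\zeta,\zeta\rangle\,\mathrm dt\le\delta\|\zeta\|^2$ for all $\zeta$, and $\|B_t\|\le128/(\delta K)$.*

*Proof.* Write $\Lambda=\Lambda_v(K)$. Choose $\ell\in[2K,3K]$ such that $c=\langle U(\ell)v,v\rangle$ satisfies $c^2\le\Lambda/K$. Put $a=U(t)v$, $b=U(t-\ell)v$ and $\kappa(s)=\langle U(s)v,\Theta v\rangle$. Then $\langle a,b\rangle=c$ and

$$\langle\Theta a,a\rangle=\kappa(2t),\quad\langle\Theta a,b\rangle=\kappa(2t-\ell),\quad\langle\Theta b,b\rangle=\kappa(2t-2\ell).$$

The square of each of these three functions has integral at most $\Lambda$ over $]K,2K[$. Hence the open set $O\subset\,]K,2K[$ on which the sum of their squares is less than $6\Lambda/K$ has measure at least $K/2$. On $O$, the three functions and $c$ are bounded in modulus by $\delta/6$.

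The inner product of the $X$-components of $a$ and $b$ is $(\langle a,b\rangle+\langle\Theta a,b\rangle)/2$, and the sign changes for the $Y$-components. Consequently, on $O$, the Gram matrices of $(a_X,b_X)$ and of $(a_Y,b_Y)$ both have the form

$$\tfrac12(I+E),\qquad\|E\|\le\delta/2.\tag{3}$$

Choose $\theta\in\mathcal C^1([0,\ell])$ with $\theta(0)=0$, $\theta(\ell)=\pi/2$ and $0\le\dot\theta\le4/K$, such that $\dot\theta$ has compact support in $O$. Set

$$p=(\cos\theta,\sin\theta),\qquad q=(-\sin\theta,\cos\theta)-\delta p,$$
$$m=p_1a+p_2b,\qquad h=q_1a+q_2b,\qquad y=\mathrm e^{-\delta\theta}m.$$

Then (a) and (b) hold, and $\dot y+Jy=\dot\theta\,\mathrm e^{-\delta\theta}h$. Since $p\cdot q=-\delta$ and $|q|^2\le2$, (3) gives on $O$

$$d_X:=-\langle h_X,m_X\rangle\ge\tfrac12\big(\delta-\delta/\sqrt2\big)\ge\delta/8.$$

The same bound holds for $d_Y:=-\langle h_Y,m_Y\rangle$. Define

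$$P_t\xi=\frac{\dot\theta}{d_X}\langle h_X,\xi\rangle h_X,\qquad Q_t\eta=\frac{\dot\theta}{d_Y}\langle h_Y,\eta\rangle h_Y$$

for $t\in O$, and $B_t=0$ otherwise. Then $B_ty=-\dot\theta\,\mathrm e^{-\delta\theta}h$, so $y$ solves the equation.

As $\|h\|\le2$, we have $\|B_t\|\le128/(\delta K)$. Moreover,

$$\int_0^\ell\langle P_t\xi,\xi\rangle\,\mathrm dt\le\frac{64}{\delta K}\int_K^{2K}\big(\langle a,(\xi,0)\rangle^2+\langle b,(\xi,0)\rangle^2\big)\,\mathrm dt\le\frac{128\Lambda}{\delta K}\|\xi\|^2\le\delta\|\xi\|^2.$$

The estimate for $Q_t$ is identical. □

**Corollary II.4.** *Let $\|v\|=1$ and let $1\le K_j\to+\infty$ satisfy $\sum_{j\ge1}\delta_v(K_j)\le\varepsilon\le1$. There exist operators $B_t$ with the properties required of an $\varepsilon$-regularization, a solution of $\dot y+Jy+B_ty=0$ on $[0,+\infty[$, times $t_j$ and numbers $r_j\downarrow r_\infty\ge\mathrm e^{-\pi/2}$ such that $t_1=0$, $t_{j+1}-t_j\in[2K_j,3K_j]$, and*

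$$y(t_j+s)=r_jU(s)v\quad\text{for all }s\in[0,K_j].\tag{4}$$

*Each $y(t)$ is a nonnegative combination of two points of $U(\mathbb R)v$, with coefficients of sum at most $2$.*

*Proof.* Concatenate the pieces given by Proposition II.3, multiplying the $j$th solution by $r_j=\exp\big(-\frac\pi2\sum_{i<j}\delta_v(K_i)\big)$. The operators vanish near the junctions. They tend to zero because $K\delta_v(K)\ge15\sqrt{K\Lambda_v(1)}\to+\infty$. □

## III. Weak convergence

We can now identify the weakest assumption on $L_\infty$, within the class (R), under which (Γ) implies weak convergence.

**Theorem III.1.** *Let $L_\infty$ satisfy* (R) *and have a saddle point. The following assertions are equivalent:*

*(i) every conservative solution of* (AH) *is constant;*

*(ii) for every family $(L_t)$ verifying* (Γ)*, every solution of* (NAH) *converges weakly to a point of $S\times M$;*

*(iii) there is $\varepsilon>0$ such that, for every $\varepsilon$-regularization of $L_\infty$, every solution of* (NAH) *converges weakly.*

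*Proof.* (i)⇒(ii). Place a saddle point at the origin. By Proposition II.1 and Lemma A.1, it suffices to show that $z(t_n)\rightharpoonup w$ with $t_n\to+\infty$ implies $w\in S\times M$. As in the linear theory (cf. [9]), we pass to the translates $z_n=z(t_n+\cdot)$.

Set $F(\zeta)=(\nabla_xL_\infty(0,\eta),-\nabla_\lambda L_\infty(\xi,0))$. Convexity of $\Phi(\cdot,\zeta)$ gives

$$\Phi(z,\zeta)\ge-G(\zeta)+\langle F(\zeta),z\rangle.$$

By (R), $G(r\zeta)/r\to0$ and $F(r\zeta)/r\to J\zeta$ as $r\downarrow0$.

Fix real numbers $a<b$. Integrate (1), at the point $r\zeta$, over $[t_n+a,t_n+b]$ and divide by $r$. Since $\|z(t)\|$ converges and (Γ) holds,

$$\limsup_{n\to+\infty}\Big\langle z_n(b)-z_n(a)+J\!\int_a^bz_n,\,-\zeta\Big\rangle\le(b-a)\Big(\frac{G(r\zeta)}r+\sup_t\|z(t)\|\,\Big\|\frac{F(r\zeta)}r-J\zeta\Big\|\Big).$$

Letting $r\downarrow0$ and using both $\zeta$ and $-\zeta$, we find that

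$$\rho_n(t):=z_n(t)-z_n(0)+J\int_0^tz_n\rightharpoonup0\quad\text{for every }t\in\mathbb R.$$

The $\rho_n$ are uniformly bounded on compact intervals, and variation of constants gives

$$z_n(t)=U(t)z_n(0)+\rho_n(t)-\int_0^tU(t-s)J\rho_n(s)\,\mathrm ds.$$

Hence $z_n(t)\rightharpoonup U(t)w$ by dominated convergence. Weak lower semicontinuity of $G$, Fatou's lemma and the integrability of $G(z(\cdot))$ now yield

$$\int_a^bG(U(t)w)\,\mathrm dt\le\liminf_{n\to+\infty}\int_a^bG(z_n(t))\,\mathrm dt=0.$$

Thus $U(\mathbb R)w\subset Z$. By Proposition II.2, $U(\cdot)w$ is a conservative solution. It is constant by (i), so $w\in S\times M$.

(ii)⇒(iii) is immediate.

(iii)⇒(i). We may assume that $\varepsilon\le1$. Let $w(\cdot)$ be a nonconstant conservative solution, and place the corresponding saddle point at the origin. Then $w(t)=U(t)w(0)\in Z$. If $w(t)$ has no weak limit, the choice $B_t=0$ contradicts (iii).

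Otherwise, $w(t)\rightharpoonup\bar z\in Z$, and $\bar z$ is fixed by $U$. Hence $T_\infty\bar z=J\bar z=0$ and $\bar z\in S\times M$. Write $w(0)=\bar z+\rho v$ with $\rho>0$ and $\|v\|=1$, so that $U(t)v\rightharpoonup0$. The number $\Lambda_v(K)$ is the norm of the operator $\int_0^KU(t)v\otimes U(t)v\,\mathrm dt$. Bounding it by the Hilbert–Schmidt norm, we get

$$\frac{\Lambda_v(K)^2}{K^2}\le\frac1{K^2}\int_0^K\!\!\int_0^K\langle U(t-s)v,v\rangle^2\,\mathrm ds\,\mathrm dt\longrightarrow0.$$

We may therefore apply Corollary II.4 with a sufficiently sparse sequence $(K_j)$.

Put $z=\bar z+\rho y/2$. Each $z(t)$ is a convex combination of $\bar z$ and two points of $w(\mathbb R)$, so it lies in $Z$. By Proposition II.2,

$$\dot z+T_\infty z+B_t(z-\bar z)=0.$$

Thus $z$ solves (NAH) for an $\varepsilon$-regularization. By (4), $z(t_j+s)\to\bar z+\rho r_\infty U(s)v/2$ for every $s\ge0$. These limits are not all equal, which contradicts (iii). □

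*Remark III.2.* Assertion (i) holds if $Z$ consists of saddle points, which is the role of the strictness condition in [2]. Strict convexity in $x$ alone also suffices, since a conservative solution then has $x\equiv0$ and $\dot\lambda=Ax=0$. So does *strong* convergence of all solutions of (AH), because a nonconstant orbit of $U$ has no strong limit. *Weak* convergence of all solutions of (AH) does not suffice; see Example 1.

## IV. Optimal decay rates

In this section, $L_\infty(x,\lambda)=\langle Ax,\lambda\rangle$, so the solutions of (AH) are the orbits of $U$. Fix a unit vector $v\in H$ and $\alpha\in\,]0,1]$, put $\beta=2\alpha/(2+\alpha)$, and assume that

$$\mathcal M_z(t)=\mathcal O(t^{-\alpha})\ \text{ for every solution }z\text{ of (AH)}.\tag{D}$$

Define $R_K:H\to L^2(0,K)$ by $(R_Kw)(r)=\langle U(r)w,v\rangle$. This operator has squared norm $\Lambda_v(K)$ and squared Hilbert–Schmidt norm $K$. By (D) and the uniform boundedness principle, there is $C>0$ such that

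$$\|R_K\|^2=\Lambda_v(K)\le CK^{1-\alpha}\quad\text{for all }K\ge1.\tag{5}$$

The upper bound holds for arbitrary, not necessarily quadratic, perturbations.

**Theorem IV.1.** *Let $L_\infty$ be bilinear and assume* (D) *and* (Γ)*. Then every solution $z$ of* (NAH) *satisfies $\mathcal M_z(t)=o(t^{-\beta})$ as $t\to+\infty$.*

*Proof.* Put $u=\dot z+Jz$ and $\rho=\sup_t\|z(t)\|<+\infty$. Since $\Phi(z,\zeta)=-\langle Jz,\zeta\rangle$, inequality (1) becomes

$$\langle u,z-\zeta\rangle\le\mathrm{GAP}_t(\zeta).$$

Taking $\zeta=0$ shows that $\langle u,z\rangle=\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2$ has an integrable positive part. As $\|z\|^2\ge0$, it is integrable. Taking $\pm\zeta$ then gives

$$|\langle u,\zeta\rangle|\le|\langle u,z\rangle|+\mathrm{GAP}_t(\zeta)+\mathrm{GAP}_t(-\zeta),$$

so $\langle u,\zeta\rangle$ is integrable for every $\zeta$. Lemma A.2 provides a function $\nu(s)\to0$, independent of $K$, such that

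$$\int_s^\infty\|R_Ku(t)\|\,\mathrm dt\le\sqrt{\pi K/2}\;\nu(s).\tag{6}$$

The function $\psi(t,r)=\langle U(r)z(t),v\rangle$ solves the transport equation

$$\partial_t\psi=\partial_r\psi+(R_Ku(t))(r).$$

Consider the weighted energy

$$\mathcal E(t)=\int_0^K\Big(1-\frac rK\Big)\psi(t,r)^2\,\mathrm dr\in[0,\rho^2\Lambda_v(K)].$$

An integration by parts gives

$$\dot{\mathcal E}(t)+\langle z(t),v\rangle^2\le\frac1K\|R_Kz(t)\|^2+2\|R_Kz(t)\|\,\|R_Ku(t)\|.$$

Integrating over $[s,t]$ and using (5) and (6), we obtain

$$\int_s^t\langle z,v\rangle^2\,\mathrm d\tau\le C\rho^2\big(K^{1-\alpha}+tK^{-\alpha}\big)+\sqrt{2\pi C}\,\rho\,\nu(s)K^{1-\alpha/2}.$$

Choose $K=\sigma t^{2/(2+\alpha)}$ with $\sigma\ge1$ fixed. Since $1-\beta=(2-\alpha)/(2+\alpha)>0$,

$$\limsup_{t\to+\infty}t^\beta\mathcal M_z(t)\le C\rho^2\sigma^{-\alpha}+\sqrt{2\pi C}\,\rho\,\nu(s)\,\sigma^{1-\alpha/2}.$$

Let first $s\to+\infty$ and then $\sigma\to+\infty$. □

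Whenever (D) is sharp, so is this estimate, including the little-$o$.

**Theorem IV.2.** *Let $L_\infty$ be bilinear and assume* (D)*. Suppose that $\mathcal M_z(t)\ne o(t^{-\alpha})$ for some solution $z$ of* (AH)*. Then, for every $\varepsilon\in\,]0,1]$ and every positive function $\varphi$ tending to $0$, there exist an $\varepsilon$-regularization of $L_\infty$ and a solution $y$ of* (NAH) *such that*

$$\limsup_{t\to+\infty}\frac{t^\beta\mathcal M_y(t)}{\varphi(t)}=+\infty.$$

*Proof.* We first show that, for some $c_0>0$, there are arbitrarily large $K$ with

$$\int_0^K\langle U(s)v,v\rangle^2\,\mathrm ds\ge c_0K^{1-\alpha}.\tag{7}$$

This is obvious if $\alpha=1$. If $\alpha<1$, the vectors $w$ with $\|R_Kw\|^2=o(K^{1-\alpha})$ form a $U$-invariant subspace, which is closed by (5). It contains the orthogonal complement of $U(\mathbb R)v$. If it also contained $v$, it would equal $H$, contrary to the hypothesis. This proves (7).

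By (5), $\delta_v(K)\le C_1K^{-\alpha/2}$ with $C_1=15\sqrt C$. We apply Corollary II.4 to a sequence $(K_j)$ made of consecutive blocks. The $n$th block repeats a number $k_n$ satisfying (7) exactly

$$N_n=\big\lfloor\varepsilon2^{-n}k_n^{\alpha/2}/C_1\big\rfloor$$

times. Then $\sum_j\delta_v(K_j)\le\varepsilon$.

Let $s_n$ be the time at which the $n$th block ends, with $s_0=0$. It depends only on the first $n$ blocks. Choose $k_n\ge\max\{n,s_{n-1}\}$ so large that $N_n\ge1$ and $\varphi\le2^{-n\beta}/n$ on $[k_n,+\infty[$. Then

$$\varepsilon2^{-n}k_n^{1+\alpha/2}/C_1\le2N_nk_n\le s_n\le4N_nk_n.\tag{8}$$

By (4) and (7), each of the $N_n$ repetitions contributes at least $\mathrm e^{-\pi}c_0k_n^{1-\alpha}$ to $\int\langle y,v\rangle^2$. Hence

$$\mathcal M_y(s_n)\ge\mathrm e^{-\pi}c_0k_n^{-\alpha}/4.$$

Since $(1+\alpha/2)\beta=\alpha$, (8) gives

$$\frac{s_n^\beta\mathcal M_y(s_n)}{\varphi(s_n)}\ge\frac{\mathrm e^{-\pi}c_0}4\Big(\frac\varepsilon{C_1}\Big)^\beta n\longrightarrow+\infty.\qquad\square$$

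*Remark IV.3.* Let $\alpha=1$ and $c>0$. Along (AH), the set of times at which $|\langle z,v\rangle|\ge c$ has finite measure. Along (NAH), its intersection with $[0,t]$ has measure $o(t^{1/3})$ by Theorem IV.1. For $c=1/10$, the exponent $1/3$ cannot be lowered. Indeed, by (4), each repetition above contributes an interval of fixed length. Moreover, (8) shows that $N_n$ is at least a constant multiple of $4^{-n/3}s_n^{1/3}$, while $s_n$ may grow as fast as we wish.

## V. Examples

*Example 1 (Every exponent occurs).* Let $\mu$ be a probability measure on $[1,2]$ such that $\mu([s-r,s+r])$ is comparable to $r^\alpha$, uniformly for $s\in\operatorname{supp}\mu$ and $0<r\le1$. One may take Lebesgue measure for $\alpha=1$ and a self-similar Cantor measure for $\alpha<1$.

Let $X=Y=L^2(\mu)$, $(Ax)(s)=sx(s)$ and $L_\infty(x,\lambda)=\langle Ax,\lambda\rangle$. Identifying $z$ with $x+\mathrm i\lambda$, we have $U(t)z=\mathrm e^{\mathrm ist}z$. Take for $v$ the constant function $1$. As in [10], the Schur test gives

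$$\int_{\mathbb R}\mathrm e^{-t^2/K^2}\Big|\int\mathrm e^{\mathrm ist}w\,\mathrm d\mu\Big|^2\mathrm dt=\sqrt\pi K\iint\mathrm e^{-K^2(s-s')^2/4}w(s)\overline{w(s')}\,\mathrm d\mu\,\mathrm d\mu\le CK^{1-\alpha}\|w\|^2,$$

which implies (D). Positivity of the Fejér kernel gives

$$\int_{-K}^K\Big(1-\frac{|t|}K\Big)\langle U(t)v,v\rangle^2\,\mathrm dt\ge\frac K4\,(\mu\otimes\mu)\{|s-s'|\le1/K\}\ge cK^{1-\alpha}.$$

Thus Theorems IV.1 and IV.2 both apply.

For Lebesgue measure, every solution of (AH) converges weakly to the unique saddle point $0$, by the Riemann–Lebesgue lemma. Every nonzero solution is nevertheless conservative and nonconstant. By Theorem III.1, weak convergence is lost under arbitrarily small regularizations.

*Example 2 (A decreasing regularization).* The operators of Proposition II.3 are switched on and off, but the loss of convergence does not depend on this. Keep $X=Y=L^2(1,2)$ and $A$ as above, and consider

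$$L_t(x,\lambda)=\langle Ax,\lambda\rangle+\tfrac12\langle D\mathrm e^{-tD}x,x\rangle-\tfrac12\langle D\mathrm e^{-tD}\lambda,\lambda\rangle,\tag{9}$$

where $D$ is bounded, self-adjoint, positive semidefinite and injective. Replacing $X$ by $\mathbb R$ and both $A$ and $D$ by $1$ gives [2, Example 1], up to a shift in the bilinear term.

Here $\mathrm{GAP}_t(\zeta)$ decreases in $t$ and has integral $\|\zeta\|^2/2$. Each $L_t$ is strictly convex-concave. So, by Remark III.2, all solutions of each system with frozen $t$ converge weakly to $0$, as do those of (AH).

**Proposition V.1.** *There is a compact operator $D$ as above for which the system* (NAH) *associated with* (9) *has a solution without a weak limit.*

*Proof.* Operators and subspaces of $X$ are complexified without change of notation. The system then reads $\dot z=\mathrm isz-D\mathrm e^{-tD}z$. We construct $D=\sum_{j\ge1}\gamma_j\Pi_j$, where $0<\gamma_j\le2^{-j}$ and the $\Pi_j$ are mutually orthogonal finite-rank projections of $X$ with sum $I$. We construct an approximate solution $y$ at the same time.

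Put $\varepsilon_j=2^{-j}/100$ and $w_j(t)=\gamma_j\mathrm e^{-\gamma_jt}$. By taking $\gamma_j$ small, we can find a compact interval $I_j$, beginning as late as we wish, such that $m_j:=\int_{I_j}w_j\ge1-\varepsilon_j$. These intervals will be disjoint and increasing.

*A planar rotation.* We use the classical device of slowly turning projections; cf. Hundal [13]. For a unit vector $p\in\mathbb R^2$, let $\Omega_p=I-(1-\mathrm e^{-1})pp^{\mathsf T}$. Suppose that $p^\perp$ lies at a small angle $\vartheta$ ahead of a given vector. Then $\Omega_p$ turns that vector by $\vartheta-\arctan(\mathrm e^{-1}\tan\vartheta)$ and multiplies its length by a factor in $[\cos\vartheta,1]$. For large $N$, we can make the turn equal to $\pi/(2N)$ with $\vartheta=\mathcal O(1/N)$. A product of $N$ such maps therefore sends $(1,0)$ to $(0,\rho)$, with $\rho\le1$ as close to $1$ as we wish.

*Stage $n$.* We proceed by induction, starting from $\tau_1=0$ and $r_1=1$. The stage begins at time $\tau_n$ with

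$$y(\tau_n)=r_nU(\tau_n)g_n,\qquad g_n(s)=\operatorname{sgn}\cos(\tau_ns),\qquad\tfrac12<r_n\le1.$$

Choose a planar product as above with $r_{n+1}:=\rho r_n>1/2$. Label its vectors $p_j$, in order of application, by the next $N$ unused indices. Put $a(t)=U(t)g_n$. Let $E_0\subset X$ be a finite-dimensional space containing the ranges of all earlier projections and the first $n$ vectors of a fixed orthonormal basis.

Treat the new indices $j$ in order. Since $a(t)\rightharpoonup0$, we may choose $I_j$ after $\tau_n$ and so late that, on $I_j$, the component of $a(t)$ in the sum of $E_0$ and the preceding spaces $E_i$ of this stage has norm at most $\varepsilon_j$. As $a(I_j)$ is compact, there is a finite-dimensional $E_j\subset X$, orthogonal to that sum, with

$$\operatorname{dist}(a(t),E_j)\le2\varepsilon_j\quad\text{for all }t\in I_j.$$

Let $E$ be the sum of these $N$ spaces. Now take $\tau_{n+1}\ge\tau_n+1$ beyond all their intervals, and let $V$ be multiplication by $g_ng_{n+1}$. This operator is orthogonal, and

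$$b(t):=U(t)g_{n+1}=Va(t).$$

As $\tau_{n+1}\to+\infty$, $V$ tends weakly to $0$, because $\operatorname{sgn}\cos$ is periodic with mean zero. For large $\tau_{n+1}$, there is thus a real linear isometry $W:E\to(E_0\oplus E)^\perp$ with $\|W-V|_E\|\le\varepsilon_j$ for all indices of the stage. Indeed, one may project $V|_E$ onto $(E_0\oplus E)^\perp$ and take the polar part. We may also require that $\int_1^2|\cos(\tau_{n+1}s)|\,\mathrm ds\ge1/2$.

Let $\Pi_j$ be the projection onto $\{p_{j,1}f+p_{j,2}Wf:f\in E_j\}$. To the range of the first projection of the stage, add the orthogonal complement in $E_0$ of all earlier ranges. The projections remain mutually orthogonal, and their sum over all stages is $I$.

On $[\tau_n,\tau_{n+1}]$, set $y=c_1a+c_2b$. Here $c(\tau_n)=(r_n,0)$, the vector $c$ is constant outside the intervals $I_j$, and

$$\dot c=-\frac{w_j}{m_j}(p_j\cdot c)\,p_j\quad\text{on }I_j.$$

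Crossing $I_j$ applies $\Omega_{p_j}$ to $c$. Hence $c(\tau_{n+1})=(0,r_{n+1})$, which completes the stage. Throughout, $|c|\le1$ and $\|y\|\le\sqrt2$.

*The defect.* On $I_j$, let $\tilde a$ be the projection of $a$ onto $E_j$. Then $\|a-\tilde a\|\le2\varepsilon_j$, $\|b-W\tilde a\|\le3\varepsilon_j$, and

$$\Pi_j(c_1\tilde a+c_2W\tilde a)=(p_j\cdot c)(p_{j,1}\tilde a+p_{j,2}W\tilde a).$$

Therefore

$$\|\Pi_jy-(p_j\cdot c)(p_{j,1}a+p_{j,2}b)\|\le10\varepsilon_j\quad\text{on }I_j.$$

Replacing $w_j/m_j$ by $w_j$ on $I_j$ costs at most $\sqrt2\varepsilon_j$ in $L^1$. The term $w_j\Pi_jy$ outside $I_j$ costs at most the same. Consequently,

$$\int_0^\infty\|\dot y-\mathrm isy+D\mathrm e^{-tD}y\|\,\mathrm dt\le13\sum_j\varepsilon_j=0.13.$$

By monotonicity, the solution $z$ with $z(0)=y(0)$ satisfies $\|z(t)-y(t)\|\le0.13$ for all $t$. With $v=1$, we have

$$\langle y(\tau_n),v\rangle=r_n\int_1^2|\cos(\tau_ns)|\,\mathrm ds\ge\tfrac14,$$

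so $\langle z(\tau_n),v\rangle\ge0.12$ for every $n$. On the other hand, $\mathcal M_z(t)\to0$ by Theorem IV.1. Thus $\langle z(t),v\rangle$ has no limit. □

## Appendix

We use the following form of Opial's lemma [14].

**Lemma A.1.** *Let $z:[0,+\infty[\,\to H$ and let $\Sigma\subset H$ be non-empty. Suppose that $\|z(t)-\zeta\|$ converges for each $\zeta\in\Sigma$, and that $\Sigma$ contains every weak sequential cluster point of $z$ at infinity. Then $z(t)$ converges weakly to a point of $\Sigma$.*

The second lemma combines two classical facts: Orlicz's theorem and the absolute summability of Hilbert–Schmidt operators; see [15]. We include the short proof.

**Lemma A.2.** *Let $u:[0,+\infty[\,\to H$ be continuous, with $\langle u,\zeta\rangle$ integrable for every $\zeta\in H$. Then*

$$\nu(s)=\sup_{\|\zeta\|\le1}\int_s^\infty|\langle u,\zeta\rangle|\,\mathrm dt$$

*is finite and tends to $0$. Every Hilbert–Schmidt operator $R$ from $H$ to a Hilbert space satisfies*

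$$\int_s^\infty\|Ru\|\,\mathrm dt\le\sqrt{\pi/2}\,\|R\|_{\mathrm{HS}}\,\nu(s).$$

*Proof.* Finiteness follows from the uniform boundedness principle.

Suppose that $\nu(s)>c>0$ for all $s$. There are then disjoint bounded intervals $I_n$ and unit vectors $\zeta_n$ such that the vectors

$$d_n=\int_{I_n}\operatorname{sgn}\langle u,\zeta_n\rangle\,u\,\mathrm dt$$

have norm greater than $c$. Every finite sum $\sum\pm d_n$ has norm at most $\nu(0)$. Averaging the squared norms over the signs gives $\sum\|d_n\|^2\le\nu(0)^2$, a contradiction.

Finally, write $\|Ru\|^2=\sum_i\sigma_i^2\langle u,f_i\rangle^2$ with $(f_i)$ orthonormal and $\sum_i\sigma_i^2=\|R\|_{\mathrm{HS}}^2$. Let $\chi_n=\sum_{i\le n}\gamma_i\sigma_if_i$, where the $\gamma_i$ are independent standard Gaussian variables. Then

$$\int_s^\infty\Big(\sum_{i\le n}\sigma_i^2\langle u,f_i\rangle^2\Big)^{1/2}\mathrm dt=\sqrt{\frac\pi2}\;\mathbb E\int_s^\infty|\langle u,\chi_n\rangle|\,\mathrm dt\le\sqrt{\frac\pi2}\,\nu(s)\,\mathbb E\|\chi_n\|.$$

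Since $\mathbb E\|\chi_n\|\le\|R\|_{\mathrm{HS}}$, monotone convergence finishes the proof. □
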